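\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{informal}[1]{\par\medskip\noindent\textbf{#1, Informally.}\itshape}{\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}[1]{\mathbf{1}[#1]}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}{p^{\star}}
\newcommand{\CM}{\mathsf{CM}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\UCal}{\mathsf{UCal}}
\newcommand{\step}{\mathsf{stepCE}}
\newcommand{\sub}{\mathsf{stepCE}^{\mathsf{sub}}}
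\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Shuffling Makes Decision-Theoretic Calibration Truthful}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibration measure is \emph{decision-theoretic} if it bounds the regret of every agent who acts on the forecasts, and \emph{truthful} if reporting the true conditional probabilities nearly minimizes it. Qiao and Zhao~\cite{QZ25} proved that no complete measure has both properties. They recovered both by assuming that the events are independent or smoothed.

We show that these assumptions can be dropped if the events are shuffled. For \emph{every} joint distribution of $T$ binary events revealed in a uniformly random order, the true conditional probabilities give all agents simultaneously a regret of $\widetilde O(\sqrt T)$, whereas a fixed order can force $\Omega(T)$. The subsampled step calibration error becomes truthful up to an $O(\log^{3/2}T)$ factor with no additive term, and a factor of $\Omega(\sqrt{\log T})$ is necessary. We also determine how much reordering is needed. If each event must move by fewer than $B$ positions, the smallest penalty that a truthful, decision-theoretic measure can assign to correct forecasts of fair coins is $T/\sqrt B$, up to a $\mathrm{polylog}(B)$ factor. Thus the impossibility disappears exactly when $B\to\infty$. The proof combines a backwards analysis with a pinning lemma derived from martingale local time.
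\end{abstract}

\section{Introduction}

An agent who receives a probabilistic forecast would like to act as if it were correct. Calibration~\cite{Daw82} is the classical condition that justifies doing so, and a calibration measure is called \emph{decision-theoretic} if it bounds the regret of every such agent~\cite{KLST23,QZ25}. When the measure is used to rank or pay forecasters, it should also be \emph{truthful}~\cite{HQYZ24}: a forecaster who knows the distribution of the events should lose little by reporting the true conditional probabilities.

Qiao and Zhao~\cite{QZ25} showed that these requirements conflict. They construct $T$ almost fair coins whose conditional probabilities perform a binary search, moving up after each one and down after each zero. An agent whose decision threshold is the endpoint of the search takes the wrong action at every step. The truth itself therefore has linear regret, and a measure that detects this cannot be both truthful and small on fair coins. On the positive side, they introduced the \emph{subsampled step calibration error}, and proved that it is approximately truthful when the events are independent or when nature adds noise to each conditional probability.

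An evaluator cannot enforce either assumption. What an evaluator often does control is the \emph{order} of the events. The questions of a benchmark, the files in an audit, and the samples awaiting a laboratory test may have strongly correlated outcomes, but they can be put to the forecaster in any order.

The binary search plainly relies on its order. It is less clear that shuffling helps against a distribution designed with the shuffle in mind. A shuffle adds no noise, so the true probabilities may still be packed into an arbitrarily short interval. It does not remove dependence either, so each of them is still a complicated function of the earlier outcomes. This leads to two questions.
\begin{quote}
\emph{Is the conflict between truthfulness and decision-theoretic guarantees caused by the events, or only by the order in which they are revealed?}

\emph{If the order is responsible, how far must the events be moved?}
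\end{quote}
We show that the order is responsible, for every distribution, and that any unbounded displacement is enough.

\subsection{Overview of Results}

\paragraph{In random order, the truth is step calibrated.}
The step calibration error of predictions $p$ on outcomes $x$ is
\[
\step(x,p):=\sup_{\alpha\in[0,1]}\Big|\sum_{t=1}^T(x_t-p_t)\1{p_t\le\alpha}\Big|.
\]
Up to a constant factor, it bounds the regret of all agents at once. Let $\ps_t$ be the true conditional probability of the $t$-th revealed event, and let $\Var_T:=\sum_t\ps_t(1-\ps_t)$.

\begin{informal}{Theorem~\ref{thm:main}}
For any $T$ binary events revealed in a uniformly random order, with probability at least $1-\delta$,
\[
\step(x,\ps)=O\Big(\log T\cdot\sqrt{\Var_T\log(T/\delta)}+\log^2T\cdot\log(T/\delta)\Big).
\]
\end{informal}

Up to logarithms, the supremum over all thresholds obeys the same martingale inequality as a single threshold. It follows that, for any distribution, only an $\exp(-\Omega(T/\log^2T))$ fraction of the orders give the truth linear regret. The theorem also applies, without any shuffling, to Bayesian prediction with i.i.d.\ covariates under an arbitrary well-specified prior (Corollary~\ref{cor:consequences}).

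\paragraph{Truthfulness without assumptions on the distribution.}
A measure is $(\rho,\beta)$-truthful if the truthful forecaster's expected penalty never exceeds $\rho$ times the optimal one, plus $\beta$. In a fixed order, the subsampled error $\sub$ can charge the truth $\Omega(T)$ when $O(\sqrt T)$ is achievable.

\begin{informal}{Proposition~\ref{prop:log} and Theorem~\ref{thm:truthful}}
In random order, $\sub$ is $(O(\log^{3/2}T),0)$-truthful. It is not $(o(\sqrt{\log T}),O(T^{1/4}))$-truthful.
\end{informal}

The guarantee holds even against a strategic forecaster who is told the whole permutation in advance. We leave open the factor of $\log T$ between the two bounds.

\paragraph{How much shuffling is needed.}
Call a random order \emph{$B$-local} if it moves every event by fewer than $B$ positions. The \emph{fair-coin rate} of a measure is its expected value when $1/2$ is predicted for $T$ fair coins. Completeness requires this rate to be $o(T)$.

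\begin{informal}{Theorems~\ref{thm:local-lower} and~\ref{thm:local-upper}}
Under any $B$-local order, a decision-theoretic and $(O(1),0)$-truthful measure has fair-coin rate $\Omega(T/\sqrt B)$. Shuffling blocks of length $B$ admits such a measure with rate $O(T\log^{3/2}(2B)/\sqrt B)$.
\end{informal}

The case $B=1$ is the impossibility theorem of~\cite{QZ25}. Our positive results require that the order does not affect the outcomes, so they do not address events that must be resolved chronologically.

\subsection{Related Work}

The closest work is~\cite{QZ25}. It shows that $\sub$ is $(O(1),0)$-truthful on product distributions, and $(O(\sqrt{\log(1/c)}),\mathrm{polylog}(T/c))$-truthful when each $\ps_t$ has conditional density at most $1/c$. Both of our lower bounds adapt its binary search over groups of events~\cite[Proposition~5.5]{QZ25}. To our knowledge, no earlier result makes a complete, decision-theoretic measure truthful on all joint distributions.

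Truthfulness was introduced by Haghtalab, Qiao, Yang and Zhao~\cite{HQYZ24}, whose variance benchmark we use. Exactly truthful measures exist in the batch setting~\cite{HHW25}. In the sequential setting, Gokul, Hartline, Hu, Ullman and Wu~\cite{GHHUW26} rule out exact truthfulness, and obtain a $1+o(1)$ factor by thresholding a base measure and adding a small squared loss. Their reduction needs the base measure to be sublinear for the truthful forecaster on every distribution. For decision-theoretic measures, this is the property that fails in a fixed order and that we prove in random order. Our measure in Section~\ref{sec:local} borrows their idea of adding a loss term. Another line of work obtains decision guarantees from smooth calibration by adding noise to the forecasts~\cite{HWY25,GSTT26}; our agents respond to the forecasts as reported.

Uniform martingale laws of large numbers are governed by sequential complexity, and fail for thresholds~\cite{RST15}. In random order, online classification is governed by the VC dimension instead~\cite{BCC25}. Local permutations were studied by~\cite{SS17} as a remedy for delayed feedback. The last two works permute a \emph{fixed} collection of examples or losses. In our problem, the points $\ps_t$ being thresholded depend on the permutation and on the earlier outcomes, so the pairs $(\ps_t,x_t)$ need not be exchangeable.

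Our upper bound uses ideas from sample compression~\cite{LW86} and backwards analysis~\cite{Sei93}, together with the classical Rademacher--Menshov and John--Nirenberg arguments. Lemma~\ref{lem:pinning} is a localized form of the pinning lemma of~\cite{Mon08,RT12}, proved with a discrete Tanaka formula.

\section{Preliminaries}

\subsection{Sequential Prediction and Calibration}

\paragraph{Sequential prediction.}
Nature draws $X\in\{0,1\}^T$ from a distribution $\D$. Independently, the evaluator draws a permutation $\pi$ of $[T]$ from an \emph{ordering scheme} $\Pi$. At step $t$, the forecaster announces $p_t\in[0,1]$ and then observes $x_t:=X_{\pi(t)}$. The prediction may depend on $\D$, on all of $\pi$, and on $x_1,\dots,x_{t-1}$. For fixed $\pi$, this is the non-smoothed setting of~\cite{QZ25}.

\emph{Random order} means that $\Pi$ is uniform. For an integer $B\in[T]$, a scheme is \emph{$B$-local} if $|\pi(t)-t|<B$ always holds for all $t$.

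\paragraph{Calibration measures.}
A calibration measure is a function $\CM:\{0,1\}^T\times[0,1]^T\to[0,T]$ for each $T$. Following~\cite{HQYZ24,QZ25}, it is \emph{complete} if it vanishes when $p=x$, is $o(T)$ on perfectly calibrated predictions, and has expectation $o(T)$ when the mean of i.i.d.\ outcomes is predicted throughout. It is \emph{sound} if it is $\Omega(T)$ when $p=\vec 1-x$, and has expectation $\Omega(T)$ when any fixed wrong constant is predicted for i.i.d.\ outcomes. Its fair-coin rate is $f_\CM(T):=\E[\CM(x,\frac12\vec 1)]$ for uniform $x\in\{0,1\}^T$.

\subsection{Decision-Theoretic Calibration}

The U-Calibration error~\cite{KLST23} is
\[
\UCal(x,p):=\sup_S\Big[\sum_tS(x_t,p_t)-\inf_{q\in[0,1]}\sum_tS(x_t,q)\Big],
\]
where $S$ ranges over proper losses with values in $[-1,1]$. A measure is \emph{decision-theoretic} if $\CM\ge\kappa\cdot\UCal$ for a constant $\kappa>0$. Taking $S(x,p)=(x-\alpha)(2\cdot\1{p<\alpha}-1)$ and $q=1$ gives
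\begin{equation}\label{eq:ucal}
\UCal(x,p)\ge2\sum_t(x_t-\alpha)\1{p_t<\alpha}\qquad\text{for all }\alpha\in[0,1].
\end{equation}
The step calibration error is complete and sound, and $\step\ge\UCal/8$~\cite[Proposition~5.2]{QZ25}. Its subsampled version is
\[
\sub(x,p):=\E_y\sup_{\alpha\in[0,1]}\Big|\sum_ty_t(x_t-p_t)\1{p_t\le\alpha}\Big|,
\]
with $y$ uniform on $\{0,1\}^T$. The next lemma is a variant of~\cite[Lemma~A.1]{QZ25}. It shows that $\sub$ is also complete, sound and decision-theoretic.

\begin{lemma}\label{lem:compare}
For all $x$ and $p$,
\[
\max\big\{\tfrac12\step(x,p),\ \tfrac14\|x-p\|_2\big\}\le\sub(x,p)\le\tfrac12\step(x,p)+\|x-p\|_2.
\]
\end{lemma}

\subsection{Truthfulness}

The truthful forecaster reports $\ps_t:=\Pr[x_t=1\mid\pi,x_1,\dots,x_{t-1}]$. Let $\err_\CM(\D,\Pi):=\E[\CM(x,\ps)]$, and let $\OPT_\CM(\D,\Pi)$ be the infimum of $\E[\CM(x,p)]$ over all forecasters. The measure is \emph{$(\rho,\beta)$-truthful under $\Pi$} if
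\[
\err_\CM(\D,\Pi)\le\rho\cdot\OPT_\CM(\D,\Pi)+\beta\qquad\text{for every }\D.
\]
It has an \emph{$A$-$A'$ truthfulness gap} if some $\D$ has $\OPT_\CM\le A$ and $\err_\CM\ge A'$.

Write $v_t:=\ps_t(1-\ps_t)$, $\Var_t:=\sum_{s\le t}v_s$ and $\gamma(v):=\min\{v,\sqrt v\}$. The following estimates are essentially those of~\cite{HQYZ24}. Both lemmas of this section are proved in Appendix~\ref{app:facts}.

\begin{lemma}\label{lem:norm}
For every distribution, ordering scheme and forecaster,
\[
\E\|x-p\|_2\ge\tfrac16\E[\gamma(\Var_T)]\qquad\text{and}\qquad\E\|x-\ps\|_2\le4\,\E[\gamma(\Var_T)].
\]
\end{lemma}

\section{Technical Overview}

\subsection{What Reordering Cannot Remove}

Groups of $B$ events that are separated by gaps of length $2B$ keep their relative order under every $B$-local scheme. Nature can run one step of the binary search per group. Each group contributes a regret of order $\sqrt B$, for a total of order $T/\sqrt B$.

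Even a uniform shuffle leaves some room for a search, because an event with many identical copies tends to be seen before an event with few. Geometrically decreasing multiplicities keep $\Theta(\log T)$ groups roughly in order. This is the source of the $\sqrt{\log T}$ factor.

\subsection{Step Calibration in Random Order}

For a fixed threshold, the sum in $\step(x,\ps)$ is a martingale. The difficulty is that the worst threshold is chosen in hindsight.

\paragraph{Warm-up \#1: Almost fair coins.}
Suppose that $\D$ is extremely close to uniform. The worst threshold can be taken to be one of the predictions, say $\alpha=\ps_{k+1}$, and we can afford a union bound over $k$. The steps after $k$ form a martingale.

For the first $k$ steps, we use the fact that a conditional probability depends on \emph{which} events were revealed, and not on their order. After conditioning on $X$, on the set of the first $k$ events, and on $\pi(k+1)$, the threshold is fixed and the first $k$ events are still uniformly ordered. This lets us replace the error on the next event by the average error over all unrevealed events. We call this average the \emph{batch error}. All predictions in a batch are made from the same history, so there is no search within it. For almost fair coins, the batch error is about $1/\sqrt{T-t}$ at time $t$, and the sum over $t$ is $O(\sqrt T)$.

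\paragraph{Warm-up \#2: A $T^{3/4}$ bound from pinning.}
In general, the batch error is roughly bounded by the square root of the average absolute conditional covariance of the unrevealed events. The pinning lemma bounds the sum of these averages over time by $O(\sqrt T)$, which leads to $\widetilde O(T^{3/4})$. The rate in the pinning lemma is optimal in general~\cite{JKR19}, so another idea is needed.

\paragraph{Pinning within a window.}
Restrict the threshold to a window $W$ of length $T^{-2}$. Only events whose current probability lies in $W$ are affected by the choice of threshold. Follow the probability of one unrevealed event over time. It is a bounded martingale, and its expected absolute increment is twice its average absolute covariance with the other events. The increments that start in $W$ are counted by the local time of this martingale at $W$, which has expectation $O(1)$. Thus the relevant covariances sum to $O(1)$ over time, and the expected error in $W$ is $\widetilde O(\sqrt T)$.

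\paragraph{From one window to all windows.}
A bound in expectation does not survive a union bound over $T^2$ windows. However, after any history, the remaining events are again in random order. We restart the analysis whenever the error becomes large or the remaining variance drops. This gives exponential tails and the dependence on $\Var_T$.

\section{Non-truthfulness under Local Reordering}

\begin{theorem}\label{thm:local-lower}
Suppose that $\CM\ge\kappa\cdot\UCal$ and that $\CM$ is $(\rho,\beta)$-truthful under a $B$-local scheme $\Pi$. Then
\[
\rho\cdot f_\CM(T)+\beta\ge\frac{\kappa T}{21\sqrt B}.
\]
\end{theorem}

\begin{proof}
We fix $T$ and construct distributions $\D_\eps$ that converge to the uniform distribution as $\eps\to0$.

\paragraph{The distribution of events.}
Let $m:=\lfloor(T+2B)/(3B)\rfloor\ge T/(6B)$. For $j\in[m]$, group $j$ consists of the $B$ indices $3B(j-1)+1,\dots,3B(j-1)+B$, all of which lie in $[T]$. Set $w_1:=1/2$. Given the earlier groups, the events of group $j$ are i.i.d.\ with mean $w_j$. Let $G_j$ be their sum minus $B/2$, and set
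\[
w_{j+1}:=\begin{cases}w_j+\eps2^{-j}&\text{if }G_j>0,\\ w_j-\eps2^{-j}&\text{otherwise.}\end{cases}
\]
Events outside the groups are independent of everything else and have mean $1/2+\eps$.

Let $\alpha^\star:=w_{m+1}$. Then $|\alpha^\star-1/2|<\eps$, and $w_j<\alpha^\star$ holds if and only if $G_j>0$.

\paragraph{Truthful forecasts.}
Indices in different groups differ by more than $2B$. Under $\Pi$, each group is therefore fully revealed before the next one begins. The truthful prediction is $w_j$ in group $j$, and $1/2+\eps>\alpha^\star$ outside the groups. By~\eqref{eq:ucal},
\[
\UCal(x,\ps)\ge2\sum_{j=1}^m\max\{G_j,0\}-2\eps T.
\]
For fair coins, symmetry and Khintchine's inequality give $\E\max\{G_j,0\}\ge\frac14\sqrt{B/3}\ge\sqrt B/7$. Hence $\liminf_{\eps\to0}\err_\CM(\D_\eps,\Pi)\ge2\kappa m\sqrt B/7\ge\kappa T/(21\sqrt B)$.

\paragraph{Dishonest forecasts.}
The expected penalty for always predicting $1/2$ tends to $f_\CM(T)$. Letting $\eps\to0$ in the definition of truthfulness proves the theorem.
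\end{proof}

\section{Step Calibration in Random Order}

\subsection{A Logarithmic Factor Is Necessary}

\begin{proposition}\label{prop:log}
In random order, $\sub$ has an $O(T^{1/4}\sqrt{\log T})$-$\Omega(T^{1/4}\log T)$ truthfulness gap.
\end{proposition}

\begin{proof}
Let $r$ be a large integer constant and let $T$ be sufficiently large. Put $m:=\lfloor\frac12\log_rT\rfloor$, and choose an odd $K\in[\sqrt T/2,\sqrt T]$. In this proof, $o(1)$ refers to $\eps\to0$ with $T$ fixed.

\paragraph{The distribution of events.}
Take $mK$ signs $\sigma_u\in\{\pm1\}$, divided into $m$ groups of size $K$. Let $S_j$ be the sum of group $j$, and define
\[
w_j:=\sum_{i<j}4^{-i}\sgn(S_i),\qquad F:=\sum_{j=1}^mw_jS_j.
\]
Write $\E_0$ and $\Pr_0$ when the signs are uniform and $\pi$ is an independent uniform permutation. Since $\E_0F=0$, for small $\eps$ we may draw the signs with density $1+\eps F$ relative to the uniform distribution.

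Each sign $u$ of group $j$ gives rise to $r^{m-j}$ events, all equal to $(1+\sigma_u)/2$. This uses at most $Kr^m\le T$ events, and the others are identically zero. A sign \emph{appears} when its first copy is revealed. For $i<j$, a given sign of group $j$ appears before a given sign of group $i$ with probability at most $r^{i-j}$.

\paragraph{Dishonest forecasts.}
Predict $1/2$ on the first copy of each sign, and predict the known outcome otherwise. The penalty is $\frac12\E_y|\sum_uy_u\sigma_u|$, whose expectation is at most $\frac12\sqrt{mK}+o(1)$.

\paragraph{Truthful forecasts.}
Again, only first copies contribute. Fix a sign $u$ in group $j$, and let $\cS_u$ be the $\sigma$-field generated by $\pi$ and the signs that appear before $u$. By Bayes' rule, the prediction for $u$ is $\frac12+\frac\eps2q_u^\eps$, where
\[
q_u^\eps=\frac{q_u}{1+\eps\E_0[F\mid\cS_u]}=q_u+o(1),\qquad q_u:=\E_0[\sigma_uF\mid\cS_u].
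\]
Using the threshold $\frac12+\frac\eps2w_{m+1}$, we get
\begin{equation}\label{eq:log1}
\E[\step(x,\ps)]\ge\frac12\sum_u\E_0\big[\sigma_u\1{q_u^\eps\le w_{m+1}}\big]-o(1).
\end{equation}

Let $V_u$ be the event that the other signs of group $j$ sum to zero. Condition on $\pi$ and on all signs except $\sigma_u$, which fixes $q_u^\eps$. Outside $V_u$, the value $w_{m+1}$ is fixed too, and the contribution to~\eqref{eq:log1} is zero. On $V_u$, we have $w_{m+1}=w_j+4^{-j}\sigma_u+\theta$ for a fixed $\theta$ with $|\theta|\le4^{-j}/3$. The conditional mean of $\sigma_u\1{q_u^\eps\le w_{m+1}}$ is then nonnegative, and it equals $1/2$ if $|q_u^\eps-w_j|<\frac23\cdot4^{-j}$. Thus, for small $\eps$,
\begin{equation}\label{eq:log2}
\E_0\big[\sigma_u\1{q_u^\eps\le w_{m+1}}\big]\ge\tfrac12\Pr\nolimits_0\big[V_u\text{ and }|q_u-w_j|\le4^{-j}/2\big].
\end{equation}

\paragraph{The predictions follow the search.}
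Let $J$ be the sum of the signs of groups $j+1,\dots,m$ that appear before $u$, and let $k'$ be their number. Let $k_i$ be the number of signs of group $i$ that do not appear before $u$. Expanding $F$ gives
\[
q_u=\E_0[w_j\mid\cS_u]+4^{-j}\Pr\nolimits_0[V_u\mid\cS_u]\cdot J.
\]
A sum of $k$ uniform signs has all atoms of size $O(1/\sqrt{k+1})$. Hence, whenever $k_j\ge K/2$,
\[
|q_u-w_j|\le\Delta:=\sum_{i<j}4^{-i}\big|\E_0[\sgn(S_i)\mid\cS_u]-\sgn(S_i)\big|+\frac{C\,4^{-j}|J|}{\sqrt K}
\]
for a universal constant $C$.

Resampling $k$ signs of a group changes its majority with probability $O(\sqrt{k/K})$. This is trivial if $k=0$ or $k>K/2$. Otherwise, it follows from the atom bound, since the sum of the other $K-k$ signs must fall into an independent interval of expected length $O(\sqrt k)$. Given $\pi$, the $i$-th absolute value in $\Delta$ therefore has expectation $O(\sqrt{k_i/K})$, and $|J|$ has expectation at most $\sqrt{k'}$. Moreover, $\E k_i\le Kr^{i-j}$ for $i<j$, and $\E k'\le K/(r-1)$. By Jensen's inequality,
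\[
\E_0\Delta\le O(4^{-j})\cdot\Big(\sum_{d\ge1}4^dr^{-d/2}+(r-1)^{-1/2}\Big)\le4^{-j}/8
\]
when $r$ is large enough.

By symmetry, $k_j$ is uniform on $[K]$. Markov's inequality now shows that $k_j\ge K/2$ and $\Delta\le4^{-j}/2$ hold together with probability at least $1/4$. This event does not involve the values of group $j$, so it is independent of $V_u$ under $\Pr_0$. Since $\Pr_0[V_u]=\Omega(1/\sqrt K)$, inequalities~\eqref{eq:log1} and~\eqref{eq:log2} give $\E[\step(x,\ps)]=\Omega(m\sqrt K)$. Lemma~\ref{lem:compare} transfers this bound to $\sub$.
\end{proof}

\subsection{The Truth Is Step Calibrated}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every $T\ge2$, every distribution $\D$ on $\{0,1\}^T$ and every $\delta\in(0,1)$, the following holds in random order with probability at least $1-\delta$:
\[
\step(x,\ps)\le C\Big(\log T\cdot\sqrt{\Var_T\log(T/\delta)}+\log^2T\cdot\log(T/\delta)\Big).
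\]
\end{theorem}

\paragraph{Notation.}
Let $\ell:=\log_2(2T)$, so that $\sum_{k\le T}1/k\le\ell$. To allow for restarts, we consider a random-order instance with any number $n\le T$ of events. Let $\F_t$ be generated by $\pi(1),x_1,\dots,\pi(t),x_t$, and let $\G_t$ be generated by $\F_t$ and all of $\pi$. For $0\le t<n$, let $R_t:=[n]\setminus\{\pi(1),\dots,\pi(t)\}$, and define
\[
P_t(i):=\E[X_i\mid\F_t],\qquad\xi_t(i):=X_i-P_t(i),\qquad U_t:=\frac1{n-t}\sum_{i\in R_t}P_t(i)(1-P_t(i)).
\]
Set $U_n:=0$. Then $\ps_{t+1}=P_t(\pi(t+1))$ and $\E[v_{t+1}\mid\F_t]=U_t$. We use three properties.
\begin{enumerate}
\item[(P1)] \emph{Order invariance.} Since $\pi$ is independent of $X$,
\[
P_t(i)=\E[X_i\mid\G_t]=\Pr_{X'\sim\D}[X'_i=1\mid X'_j=X_j\text{ for all }j\notin R_t].
\]
In particular, $P_t$ is determined by $X$ and the set $R_t$.
\item[(P2)] \emph{Restarting.} Given $\F_s$, where $s$ is a stopping time, the order of $R_s$ is uniform and independent of $X$. The remaining steps form a random-order instance for the conditional distribution of the remaining events, with the same truthful predictions.
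\item[(P3)] \emph{$(U_t)$ is a supermartingale for $(\F_t)$.} Given $\F_t$ and $\pi(t+1)=j$, concavity bounds the mean of $P_{t+1}(i)(1-P_{t+1}(i))$ by $P_t(i)(1-P_t(i))$. Averaging over distinct $i,j\in R_t$ proves the claim for $t\le n-2$, and the last step is trivial. In particular, $\E[\xi_t(\pi(s))^2]=\E U_t\le U_0$ for all $s>t$.
\end{enumerate}
A \emph{window} is an interval $W=[a,a+T^{-2}]\subseteq[0,1]$. Its error between times $s$ and $m$ is
\[
Z_{s,m}(W):=\sup_{\alpha\in W}\Big|\sum_{t=s+1}^m(x_t-\ps_t)\1{\ps_t\le\alpha}\Big|.
\]
This quantity is $\F_m$-measurable and subadditive over consecutive time intervals. We first deduce the theorem from the following estimate.

\begin{lemma}\label{lem:window}
There is a universal constant $C_1\ge1$ such that, for every random-order instance with $n\le T$ events, every window $W$ and every $L\in[n]$,
\[
\E\Big[\max_{m\le L}Z_{0,m}(W)\Big]\le C_1\ell\big(\sqrt{LU_0}+\ell\big).
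\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $n=T$. The process $\widetilde U_t:=U_t+1/T$ is a supermartingale with values in $[1/T,1]$. Let $H:=\sum_{t<T}\widetilde U_t\in[1,T]$.

\paragraph{Dividing into epochs.}
Fix a window $W$ and a number $b\ge\ell^2$, and put $z:=128C_1\ell\sqrt b$. The first epoch starts at time $0$. An epoch that starts at time $s<T$ ends at the first time $m>s$ at which one of the following holds:
\[
\text{(a) }Z_{s,m}(W)\ge z;\qquad\text{(b) }\widetilde U_m\le\widetilde U_s/64;\qquad\text{(c) }m=\min\{T,\ s+\lfloor b/\widetilde U_s\rfloor\}.
\]
If $m<T$, the next epoch starts at $m$. Call the epoch \emph{interrupted} if (a) or (b) holds at its end, and \emph{full} otherwise. Let $N_{\rm int}$ and $N_{\rm full}$ count the two kinds. Each epoch has error at most $z+1$, so
\begin{equation}\label{eq:epochs}
Z_{0,T}(W)\le(z+1)(N_{\rm int}+N_{\rm full}).
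\end{equation}

\paragraph{Counting full epochs.}
A full epoch that ends before $T$ has length at least $b/(2\widetilde U_s)$, and $\widetilde U_t\ge\widetilde U_s/64$ throughout it. It contributes at least $b/128$ to $H$. Therefore,
\begin{equation}\label{eq:full}
N_{\rm full}\le1+128H/b.
\end{equation}

\paragraph{Counting interrupted epochs.}
Condition on $\F_s$ at the start of an epoch, and let $g:=\widetilde U_m/\widetilde U_s$, where $m$ is its end. Optional stopping gives $\E g\le1$. By (P2), Lemma~\ref{lem:window} applies with $L=\min\{T-s,\lfloor b/\widetilde U_s\rfloor\}$, and its bound is at most $2C_1\ell\sqrt b$. Hence (a) occurs with probability at most $1/64$. Using Cauchy--Schwarz for (a), and $g\le1/64$ for (b), we obtain
\[
\E\big[\sqrt g\cdot\1{\text{interrupted}}\big]\le\tfrac18+\tfrac18,\qquad\E\big[\sqrt g\cdot\1{\text{full}}\big]\le1.
\]
Thus the factor that equals $2\sqrt g$ for an interrupted epoch and $\sqrt g/2$ for a full epoch has conditional mean at most one. There are at most $T$ epochs, and multiplying their factors gives
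\[
\E\Big[(\widetilde U_T/\widetilde U_0)^{1/2}\cdot2^{N_{\rm int}-N_{\rm full}}\Big]\le1.
\]
Since $\widetilde U_T/\widetilde U_0\ge1/T$, for every $h>0$ we have
\begin{equation}\label{eq:int}
\Pr[N_{\rm int}\ge N_{\rm full}+h]\le\sqrt T\cdot2^{-h}.
\end{equation}

\paragraph{The union bound.}
Set $h:=\log_2(2T^4/\delta)$. Cover $[0,1]$ by $T^2$ windows, and let $b$ range over $\ell^2,2\ell^2,\dots,T\ell^2$. With probability at least $1-\delta/2$, the event in~\eqref{eq:int} occurs for none of these $T^3$ pairs. We may then choose $b:=\ell^2\lceil H/(h\ell^2)\rceil$, which lies between $H/h$ and $H/h+\ell^2$. By~\eqref{eq:full}, every window has $O(h)$ epochs. By~\eqref{eq:epochs},
\[
\step(x,\ps)=\max_WZ_{0,T}(W)=O(\ell h\sqrt b)=O\big(\ell\sqrt{Hh}+\ell^2h\big).
\]

It remains to compare $H$ with $\Var_T$. Since $e^{-v}\le1-v/2$ on $[0,1]$, we have $\E[e^{-v_{t+1}}\mid\F_t]\le e^{-U_t/2}$. Hence $\E\exp(\frac12\sum_{t<T}U_t-\Var_T)\le1$. With probability at least $1-\delta/2$, it follows that $H\le1+2\Var_T+2\ln(2/\delta)$. Substituting this bound proves the theorem.
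\end{proof}

\paragraph{Remaining proofs.}
We now prove Lemma~\ref{lem:window}. Fix the instance and the window $W=[a,a+T^{-2}]$. The first step is to bound the covariances of events whose probabilities lie in $W$. Write $\Cov_t(i,j):=\E[\xi_t(i)\xi_t(j)\mid\F_t]$ and
\[
\Gamma_t:=\frac1{(n-t)^2}\sum_{\substack{i,j\in R_t\\ i\ne j}}\1{P_t(i)\in W}\cdot|\Cov_t(i,j)|.
\]

\begin{lemma}[Pinning within a window]\label{lem:pinning}
$\sum_{t=0}^{n-1}\E\Gamma_t\le U_0+n|W|$, where $|W|$ is the length of $W$.
\end{lemma}

\begin{proof}
We follow the event that is revealed last. By (P1), $M_t:=P_t(\pi(n))=\E[x_n\mid\G_t]$ is a martingale for $(\G_t)$. For $t\le n-2$, put $d_t:=M_{t+1}-M_t$. Then
\[
|M_{t+1}-a|-|M_t-a|\ge\1{M_t\notin W}\cdot\sgn(M_t-a)\,d_t+\1{M_t\in W}\cdot\big(|d_t|-2|W|\big).
\]
This holds by convexity if $M_t\notin W$, and by the triangle inequality otherwise. The first term on the right has mean zero. Summing over $t$ gives
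\[
\sum_{t=0}^{n-2}\E\big[\1{M_t\in W}\,|d_t|\big]\le\E|M_{n-1}-M_0|+2n|W|\le2U_0+2n|W|,
\]
where the last step uses $\E|M_{n-1}-M_0|\le\E|x_n-M_0|=2U_0$.

Given $\F_t$, the pair $(\pi(n),\pi(t+1))$ is uniform over pairs $(i,j)$ of distinct elements of $R_t$, independently of $X$. Condition on this pair as well. Since $X_j$ is binary, $d_t=\xi_t(j)\Cov_t(i,j)/\Cov_t(j,j)$, which we read as zero if $\Cov_t(j,j)=0$. The conditional mean of $|\xi_t(j)|$ is $2\Cov_t(j,j)$, so that of $|d_t|$ is $2|\Cov_t(i,j)|$. Averaging over the pair gives $\E[\1{M_t\in W}\,|d_t|\mid\F_t]\ge2\Gamma_t$. Finally, $\Gamma_{n-1}=0$.
\end{proof}

For $\alpha\in W$, define the error on one event and the batch error by
\[
f_{t,\alpha}(i):=\xi_t(i)\1{a\le P_t(i)\le\alpha},\qquad D_t(\alpha):=\frac1{n-t}\sum_{i\in R_t}f_{t,\alpha}(i).
\]

\begin{lemma}\label{lem:batch}
For every $L\in[n]$, we have $\sum_{t<L}\E\sup_{\alpha\in W}|D_t(\alpha)|\le\ell\,(3\sqrt{LU_0}+1)$.
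\end{lemma}

\begin{proof}
Condition on $\F_t$, and list the events $i\in R_t$ with $P_t(i)\in W$ in nondecreasing order of $P_t(i)$. Each $(n-t)D_t(\alpha)$ is the sum of $\xi_t$ over a prefix of this list. For every power of two up to $n$, partition the list into consecutive blocks of that size, with a possibly shorter last block. There are at most $\ell$ partitions, and every prefix is a disjoint union of at most one block from each. By Cauchy--Schwarz,
\[
(n-t)^2\sup_{\alpha\in W}D_t(\alpha)^2\le\ell\sum_{\text{partitions}}\ \sum_{\text{blocks }I}\Big(\sum_{i\in I}\xi_t(i)\Big)^2.
\]
For each partition, the inner sum has conditional mean at most $(n-t)U_t+(n-t)^2\Gamma_t$. By (P3) and Jensen's inequality,
\[
\E\sup_{\alpha\in W}|D_t(\alpha)|\le\ell\Big(\sqrt{U_0/(n-t)}+\sqrt{\E\Gamma_t}\Big).
\]
Over $t<L$, the first square roots sum to at most $2\sqrt{LU_0}$. By Cauchy--Schwarz and Lemma~\ref{lem:pinning}, the second ones sum to at most $\sqrt{LU_0+Ln/T^2}\le\sqrt{LU_0}+1$.
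\end{proof}

It remains to pass from batch errors to the sequential error. We use two standard inequalities, which are stated in Appendix~\ref{app:facts}.

\begin{proof}[Proof of Lemma~\ref{lem:window}]
For $\alpha\in W$, the sum in $Z_{0,m}(W)$ equals
\[
\sum_{t=1}^m(x_t-\ps_t)\1{\ps_t<a}+\sum_{t=0}^{m-1}f_{t,\alpha}(\pi(t+1)).
\]
For $0\le k<L$, let $\alpha_k$ be the point of $W$ nearest to $\ps_{k+1}$. If none of the first $m$ predictions lies in $[a,\alpha]$, the second sum is zero. Otherwise, we can replace $\alpha$ by the largest such prediction, which is $\alpha_k$ for some $k<m$.

For $t<k$, let $A_{t,k}(\alpha):=\frac1{k-t}\sum_{s=t+1}^kf_{t,\alpha}(\pi(s))$. Splitting the second sum at $k$ gives
\begin{equation}\label{eq:split}
\max_{m\le L}Z_{0,m}(W)\le Y_1+Y_2+Y_3+Y_4+\sum_{t<L}\sup_{\alpha\in W}|D_t(\alpha)|,
\end{equation}
where
\begin{align*}
Y_1&:=\max_{m\le L}\Big|\sum_{t=1}^m(x_t-\ps_t)\1{\ps_t<a}\Big|,&
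Y_2&:=\max_{k<m\le L}\Big|\sum_{t=k}^{m-1}f_{t,\alpha_k}(\pi(t+1))\Big|,\\
Y_3&:=\max_{k<L}\Big|\sum_{t<k}\big[f_{t,\alpha_k}(\pi(t+1))-A_{t,k}(\alpha_k)\big]\Big|,&
Y_4&:=\max_{k<L}\sum_{t<k}\sup_{\alpha\in W}|A_{t,k}(\alpha)-D_t(\alpha)|.
\end{align*}

\paragraph{Steps at which the threshold is known.}
Since $\alpha_k$ is $\G_k$-measurable, all the sums in $Y_1$ and $Y_2$ are martingales for $(\G_t)$. There are at most $2T^2$ of them. Each has total conditional variance at most $\Var_L$, and $\E\Var_L\le LU_0$ by (P3). Fact~\ref{fact:max} gives $\E[Y_1+Y_2]=O(\sqrt{\ell LU_0}+\ell)$.

\paragraph{Steps before the threshold is known.}
Fix $k$. For $0\le t\le k$, let $\cH_t^k$ be generated by
\[
X,\qquad\text{the set }R_k,\qquad\pi(k+1),\qquad\pi(1),\dots,\pi(t).
\]
By (P1), $\alpha_k$ is $\cH_0^k$-measurable, so the function $f_{t,\alpha_k}$ is $\cH_t^k$-measurable. Given $\cH_t^k$ with $t<k$, the index $\pi(t+1)$ is uniform on $R_t\setminus R_k$. The conditional mean of $f_{t,\alpha_k}(\pi(t+1))$ is therefore $A_{t,k}(\alpha_k)$.

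Thus the $k$-th sum in $Y_3$ is a martingale for $(\cH_t^k)_t$, with increments bounded by $2$. Its total conditional variance is at most
\[
\sum_{t<k}\frac1{k-t}\sum_{s=t+1}^k\xi_t(\pi(s))^2\le V:=\sum_{t<L}\sum_{s=t+1}^n\frac{\xi_t(\pi(s))^2}{s-t}.
\]
The variable $V$ does not depend on $k$, and $\E V\le\ell LU_0$ by (P3). Fact~\ref{fact:max} gives $\E Y_3=O(\ell\sqrt{LU_0}+\ell)$.

\paragraph{From samples to batches.}
Condition on $X$ and $\F_t$. Then $A_{t,k}(\alpha)$ is the average of $f_{t,\alpha}$ over a uniformly random subset of $R_t$ of size $k-t$. As $\alpha$ varies, there are at most $T$ distinct nonzero functions $f_{t,\alpha}$ on $R_t$. Each has mean square at most $Q_t:=\frac1{n-t}\sum_{i\in R_t}\xi_t(i)^2$.

Apply Fact~\ref{fact:bernstein} with $u=4\ell$, and take a union bound over these functions and all pairs $t<k<L$. Except with probability $2T^3e^{-4\ell}\le1/T$, every such pair satisfies
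\[
\sup_{\alpha\in W}|A_{t,k}(\alpha)-D_t(\alpha)|\le\sqrt{\frac{8\ell Q_t}{k-t}}+\frac{8\ell}{k-t}.
\]
In that case, Cauchy--Schwarz gives $Y_4\le\ell\,(8\sum_{t<L}Q_t)^{1/2}+8\ell^2$. We always have $Y_4\le2T$, and $\E Q_t=\E U_t\le U_0$. Hence $\E Y_4=O(\ell\sqrt{LU_0}+\ell^2)$.

Substituting these bounds and Lemma~\ref{lem:batch} into~\eqref{eq:split} completes the proof.
\end{proof}

\subsection{Truthfulness on Every Distribution}

\begin{theorem}\label{thm:truthful}
For every $T\ge1$ and every distribution $\D$ on $\{0,1\}^T$, in random order,
\begin{equation}\label{eq:expected}
\E[\step(x,\ps)]\le O\big(\log^{3/2}(2T)\big)\cdot\E[\gamma(\Var_T)].
\end{equation}
Consequently, $\sub$ is $(O(\log^{3/2}(2T)),0)$-truthful in random order.
\end{theorem}

\begin{proof}
Every random-order instance with $n\le T$ events satisfies
\begin{equation}\label{eq:additive}
\E[\step(x,\ps)]=O\big(\ell^{3/2}\,\E\sqrt{\Var_n}+\ell^3\big).
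\end{equation}
This is trivial for $n=1$, and otherwise follows from Theorem~\ref{thm:main} with $\delta=1/n$.

To remove the additive term, let $\tau$ be the first time at which $\Var_\tau\ge\ell^3$, or $T$ if there is none. The expected step calibration error of the first $\tau$ steps is at most
\[
\E\sum_{t\le\tau}|x_t-\ps_t|=2\,\E\Var_\tau\le2\,\E\min\{\Var_T,2\ell^3\}\le3\ell^{3/2}\,\E[\gamma(\Var_T)].
\]
If $\tau<T$, then $\gamma(\Var_T)=\sqrt{\Var_T}\ge\ell^{3/2}$. By (P2) and~\eqref{eq:additive}, the remaining steps have conditional expected error $O(\ell^{3/2})\cdot\E[\gamma(\Var_T)\mid\F_\tau]$. Adding the two parts proves~\eqref{eq:expected}.

By~\eqref{eq:expected} and Lemmas~\ref{lem:compare} and~\ref{lem:norm}, the expected value of $\sub$ for the truthful forecaster is $O(\ell^{3/2})\cdot\E[\gamma(\Var_T)]$. By the same lemmas, every forecaster pays at least $\E[\gamma(\Var_T)]/24$.
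\end{proof}

Theorem~\ref{thm:main} also has consequences when the evaluator does not shuffle.

\begin{corollary}\label{cor:consequences}
\begin{enumerate}
\item Fix $c>0$. For every $\D$ and all large $T$, at most an $\exp(-\Omega_c(T/\log^2T))$ fraction of the permutations $\pi$ satisfy $\E[\UCal(x,\ps)\mid\pi]\ge cT$.
\item Let $g$ be a jointly measurable random function with values in $[0,1]$, drawn from any prior. Let $z_1,\dots,z_T$ be i.i.d.\ covariates independent of $g$. Given $g$ and the covariates, let the outcomes $x_t$ be independent with means $g(z_t)$. Then the Bayesian predictions $\ps_t=\E[g(z_t)\mid z_1,\dots,z_t,x_1,\dots,x_{t-1}]$ satisfy the bound of Theorem~\ref{thm:main}.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, recall that $\UCal/8\le\step\le T$. Given any such $\pi$, the event $\step(x,\ps)\ge cT/16$ has probability at least $c/16$. By Theorem~\ref{thm:main}, its unconditional probability is $\exp(-\Omega_c(T/\log^2T))$.

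For the second part, generate $T$ labeled examples and then permute them uniformly, which does not change their joint law. Given the covariates before the permutation, we have a random-order instance. The covariates are independent of $g$, so knowing the future covariates does not change the posterior of $g$. The truthful predictions of this instance are therefore the Bayesian ones.
\end{proof}

\subsection{$(O(1),0)$-Truthfulness under Local Shuffling}\label{sec:local}

The \emph{$B$-block shuffle} cuts $[T]$ into consecutive blocks of length $B$, with a possibly shorter last block, and permutes each block uniformly and independently. It is $B$-local. Define
\[
\CM_B(x,p):=\frac{\step(x,p)+\lambda\|x-p\|_2}{2},\qquad\lambda:=\min\Big\{\sqrt T,\ \sqrt{T/B}\cdot\log_2^{3/2}(2B)\Big\}.
\]
Since $1\le\lambda\le\sqrt T$, this measure takes values in $[0,T]$.

\begin{theorem}\label{thm:local-upper}
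The measure $\CM_B$ is sound and decision-theoretic, has fair-coin rate $O(T\log^{3/2}(2B)/\sqrt B)$, and is $(O(1),0)$-truthful under the $B$-block shuffle.

Consequently, for $B=B(T)$, there is a complete, sound and decision-theoretic measure that is $(O(1),0)$-truthful under a $B$-local scheme if and only if $B(T)\to\infty$.
\end{theorem}

\begin{proof}
We have $\frac12\step\le\CM_B\le\frac12\step+\frac12\lambda\sqrt T$. The first inequality shows that $\CM_B$ is sound and decision-theoretic. The second gives its fair-coin rate, since that of $\step$ is at most $\sqrt T/2$. Together with $\CM_B(x,x)=0$, it also gives completeness when $B\to\infty$.

Let $m\le2T/B$ be the number of blocks, and let $V_j$ be the sum of $v_t$ over block $j$. Given the earlier blocks, block $j$ is a random-order instance with at most $B$ events. Moreover,
\[
\sum_{j=1}^m\gamma(V_j)\le\min\big\{\Var_T,\sqrt{m\Var_T}\big\}\le\sqrt m\cdot\gamma(\Var_T).
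\]
Summing~\eqref{eq:expected} over the blocks bounds $\E[\step(x,\ps)]$ by $O(\sqrt{T/B}\log^{3/2}(2B))\cdot\E[\gamma(\Var_T)]$. It is also at most $\sqrt T\cdot\E\|x-\ps\|_2\le4\sqrt T\cdot\E[\gamma(\Var_T)]$. By Lemma~\ref{lem:norm}, the truthful forecaster therefore pays $O(\lambda)\cdot\E[\gamma(\Var_T)]$ under $\CM_B$, while every forecaster pays at least $\lambda\,\E[\gamma(\Var_T)]/12$.

Conversely, Theorem~\ref{thm:local-lower} shows that any such measure has fair-coin rate $\Omega(T/\sqrt B)$. Completeness then forces $B\to\infty$.
\end{proof}

\appendix

\section{Basic Facts}\label{app:facts}

\subsection{Two Concentration Inequalities}

\begin{fact}\label{fact:max}
Let $M^1,\dots,M^N$ be the final values of martingales that start at zero and have increments in $[-2,2]$. They are defined on one probability space, but may have different filtrations. If each has total conditional variance at most a common random variable $V$, then
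\[
\E\max_k|M^k|\le2\sqrt{\E V\cdot\ln(2N)}+4\ln(2N).
\]
\end{fact}

\begin{proof}
Let $0<\eta\le1/2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the usual exponential supermartingale gives $\E\exp(\pm\eta M^k-\eta^2V)\le1$. Sum over $k$ and both signs, and apply Jensen's inequality. This gives $\E\max_k|M^k|\le\ln(2N)/\eta+\eta\,\E V$. Now optimize over $\eta$.
\end{proof}

The second fact is Bernstein's inequality, which holds for sampling without replacement by~\cite[Theorem~4]{Hoe63}.

\begin{fact}\label{fact:bernstein}
Let $R$ be a finite set, and let $f:R\to[-1,1]$ have mean $\mu$ and mean square at most $Q$. For every $u>0$, with probability at least $1-2e^{-u}$, the average of $f$ over a uniformly random $m$-element subset of $R$ is within $\sqrt{2Qu/m}+2u/m$ of $\mu$.
\end{fact}

\subsection{Proof of Lemma~\ref{lem:compare}}

Write $y_t=(1+\sigma_t)/2$ with uniform signs $\sigma_t$, and let $e_t:=x_t-p_t$. Jensen's inequality gives $\sub\ge\step/2$. Taking $\alpha=1$, and using symmetry and Khintchine's inequality, gives
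\[
\sub(x,p)\ge\frac12\E\Big|\sum_te_t+\sum_t\sigma_te_t\Big|\ge\frac12\E\Big|\sum_t\sigma_te_t\Big|\ge\frac{\|e\|_2}{2\sqrt3}\ge\frac{\|e\|_2}4.
\]
For the upper bound, sort the steps by $p_t$. Then $\sub\le\frac12\step+\frac12\E\max_k|\sum_{t\le k}\sigma_te_t|$. By Doob's $L^2$ inequality, the last term is at most $\|e\|_2$. \qed

\subsection{Proof of Lemma~\ref{lem:norm}}

Condition on $\pi$, so that $v_t$ and $\Var_t$ are known before step $t$.

\paragraph{The lower bound.}
Let $N_t$ count the steps $s\le t$ with $|x_s-p_s|\ge1/2$. Whatever $p_t$ is, at least one of the two outcomes is counted. Hence $N_t-N_{t-1}$ has conditional mean at least $v_t$, and
\[
\E\frac{\Var_T}{\sqrt{N_T+1}}\le\E\sum_t\frac{v_t}{\sqrt{N_{t-1}+1}}\le\E\sum_t\frac{N_t-N_{t-1}}{\sqrt{N_{t-1}+1}}\le2\,\E\sqrt{N_T}.
\]
For every integer $N\ge0$, we have $\gamma(v)\le v/\sqrt{N+1}+\sqrt N$. This is immediate for $N=0$, and follows from the AM--GM inequality otherwise. Thus $\E[\gamma(\Var_T)]\le3\,\E\sqrt{N_T}\le6\,\E\|x-p\|_2$.

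\paragraph{The upper bound.}
On the steps with $\Var_t\le1$, the expected $\ell_1$ norm of $x-\ps$ is at most $2\,\E\min\{\Var_T,1\}\le2\,\E[\gamma(\Var_T)]$. Let $Q$ be the sum of $(x_t-\ps_t)^2$ over the other steps. If there are any such steps, then $\gamma(\Var_T)=\sqrt{\Var_T}$. The AM--GM inequality gives
\[
2\sqrt Q\le\gamma(\Var_T)+\sum_{t:\,\Var_t>1}\frac{(x_t-\ps_t)^2}{\sqrt{\Var_t}}.
\]
The last sum has the same expectation as $\sum_{t:\,\Var_t>1}v_t/\sqrt{\Var_t}$, which is at most $2\gamma(\Var_T)$. Therefore $\E\|x-\ps\|_2\le(2+\frac32)\,\E[\gamma(\Var_T)]$. \qed

\end{document}
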